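# GLOBAL LINEAR CONVERGENCE OF COVARIATE-GUIDED CLUSTERWISE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clusterwise linear regression describes a heterogeneous response by $K$ linear models. Its covariate-guided form, CG-CLR, trains these models together with a proxy network that chooses among them. Existing linear-convergence guarantees for CG-CLR and for agnostic mixed regression (i) rely on fixed assignments or a warm start, and (ii) require the optimal regressors to be separated at every sample. We remove both requirements for covariates with suitably bounded densities, provided that the proxy learns to predict with inverse-polynomial accuracy. A polynomial-time step reads a codebook off the proxy, and the original updates then run unchanged. For an alignment weight $\lambda<1$, they converge at an explicit linear rate to within a factor arbitrarily close to $((1+\lambda)/(1-\lambda))^2$ of the global optimum. On noiseless data that the proxy interpolates, they converge to the true regressors. The method uses exactly $K$ regressors, the regions may be arbitrary measurable sets, and the regressors may cross. For Gaussian covariates the required accuracy does not depend on the dimension. We also show that this factor is the exact worst case over low-loss fixed points, and that no finite factor exists for $\lambda\ge1$.

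## 1 INTRODUCTION

Tabular data often follow different linear laws in different parts of the covariate space. Given samples $(x_i,y_i)\in\mathbb R^p\times\mathbb R$ and writing $\mathbf x=(x,1)$, Clusterwise Linear Regression (CLR) seeks regressors $w_1,\dots,w_K$ and assignments $z_i\in[K]$ that minimize

$$\frac1N\sum_{i=1}^N\big(y_i-\mathbf x_i^\top w_{z_i}\big)^2 .$$

CG-CLR (Anonymous, n.d.) adds a proxy network and sends each input to the regressor whose prediction is nearest to the proxy's. This gives an assignment rule for unseen covariates. Theorem 3.2 of that work states that training converges linearly to the optimal parameters.

That theorem has two limitations. First, its proof treats the assignments as fixed and assumes strong convexity within each cluster. It does not extend to arbitrary starting points, since the updates have suboptimal fixed points even on noiseless data (Proposition 4.1). Second, it requires the predictions of distinct optimal regressors to differ by a positive gap at every sample. When two regressors cross where the covariates have positive density, this gap tends to zero as $N$ grows. Some of the gaps measured in the original paper are below $10^{-6}$.

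Our starting point is that a trained proxy can be evaluated at inputs of our choice. We use such evaluations to initialize the codebook. We then prove a gradient-domination inequality that holds on a whole sublevel set, however the assignments change.

The contributions are as follows.

- **Global linear convergence (Theorem 3.5, the main result).** After a warm-up and one decoding step, CG-CLR approaches the global optimum, up to an explicit factor, at an explicit linear rate. We need no pointwise gap, no assumption on the shape of the regions, and no resampling across epochs.
- **A sharp factor and threshold (Theorem 3.4, Proposition 4.2).** Low-loss fixed points are within essentially $((1+\lambda)/(1-\lambda))^2$ of optimal. This factor is attained in the limit, and the ratio is unbounded for $\lambda\ge1$.
- **Convergence on every dataset (Theorem 3.2).** Without any condition on the covariates or the initial codebook, the unmodified updates converge linearly, possibly to a suboptimal limit.
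- **No error floor from response noise (Corollary 3.6).** For a well-specified proxy that is linear in its $d$ parameters, the excess test risk is of order $d/N$ at every noise level.

## 2 RELATED WORKS

We discuss three groups of results: local analyses of clusterwise regression, global algorithms for generative models, and decoding from function values.

**Clusterwise linear regression.** Minimizing the CLR loss is NP-hard in general (Yi et al., 2014). Pal et al. (2022) and Ghosh & Mazumdar (2024) analyze the agnostic problem from a warm start. The latter's result for alternating minimization uses Gaussian covariates, a pointwise gap, uniformly bounded residuals and fresh samples in each round. Ghosh (2026) treats general covariates and losses with gradient EM, and retains the warm start, the gap and the resampling. Ding et al. (2024) give a seeding guarantee for sums of minima of strongly convex functions. The squared loss of a single sample is not strongly convex.

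**Generative mixtures and experts.** Cao et al. (2026) learn mixtures of linear regressions in polynomial time when the covariates are Gaussian and the component is drawn independently of them. Candocia et al. (2026) prove global convergence, at a sublinear rate, of population gradient EM with a logarithmic surplus of experts. Their covariates form well-separated Gaussian clusters.

**Decoding from function values.** Recovery of linear functions from a mostly wrong oracle goes back to Goldreich & Levin (1989). Ar et al. (1992) consider oracles that mix several algebraic functions. Our decoder borrows the idea of Sudan et al. (2001): restrict to a curve, and use one known value to single out a candidate. It also uses least-quantile fitting (Rousseeuw, 1984) and clustering with outliers (Charikar et al., 2001). Anti-concentration is used to identify regressors by Karmalkar et al. (2019), and to bound Gram matrices from below by Koltchinskii & Mendelson (2015).

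Table 1: Hypotheses and conclusions of the closest results.

| Work | Initialization | Assignments | Separation | Guarantee |
|---|---|---|---|---|
| Original CG-CLR | assignments held fixed | arbitrary | at every sample | linear |
| Ghosh & Mazumdar; Ghosh | warm start assumed | arbitrary | at every sample | linear, additive floor |
| Cao et al. | computed | independent of $x$ | none | polynomial time |
| Candocia et al. | computed | Gaussian gate | between covariate clusters | sublinear |
| Theorem 3.5 | computed from an accurate proxy | any measurable rule | between coefficient vectors | linear, multiplicative floor |

**Limitations.** The local results do not supply their starting point, and the global results prescribe how samples are assigned. Theorem 3.5 avoids both restrictions by assuming that the proxy predicts well. The generative results need no proxy, so ours does not subsume them.

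## 3 METHOD

Section 3.1 recalls the model, Section 3.2 describes the added initialization, and Section 3.3 states the guarantees.

### 3.1 PROBLEM FORMULATION

**Setting.** The samples are i.i.d., the covariates have law $D$, and $K\ge2$. On $\mathbb R^N$ we use the norm $\|v\|_N^2=\frac1N\sum_iv_i^2$, with the corresponding inner product and adjoints. The $L^2(D)$ norm is $\|\cdot\|_D$. A codebook $W=(w_1,\dots,w_K)$ carries the Frobenius norm, and $\operatorname{dist}$ is the Frobenius distance minimized over relabelings. For $z\in[K]^N$, put $(X_zW)_i=\mathbf x_i^\top w_{z_i}$.

**Proxy-based assignment.** The proxy network $W_\phi$ predicts $u_\phi(x)=\mathbf x^\top W_\phi(x)$. Let $u\in\mathbb R^N$ be its vector of training predictions, and let $J$ be the Jacobian of $u$ in $\phi\in\mathbb R^d$. With ties broken arbitrarily, set

$$z_i\in\operatorname*{argmin}_{j\in[K]}|u_i-\mathbf x_i^\top w_j|,\qquad r=u-X_zW .$$

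The same rule defines the test-time predictor $h(x)$.

**Updates.** In this notation, one full-batch epoch of the original Algorithm 1 is

$$\phi^+=\phi-2\eta J^*(u-y+\lambda r),\qquad W^+=W+2\eta(1+\lambda)X_z^*r. \tag{1}$$

### 3.2 IMPLEMENTATION DETAILS

The decoder has one version for smooth designs (S) and one for Gaussian-dominated designs (G). These designs, their parameter $\omega$, and the minimum region mass $\alpha$ are defined in Section 3.3. Throughout, $\delta\in(0,1/2)$ is a failure probability. The letters $C$ and $c$ denote large and small absolute constants that may change between occurrences. Put $\beta=c\alpha/(K\omega)$.

**Anchored fit.** In case (S), let $\Omega=[-1,1]$ and $\mathcal F=\operatorname{span}\{1,\xi\}$. In case (G), let $\Omega$ be the circle and $\mathcal F=\operatorname{span}\{1,\cos\xi,\sin\xi\}$. Given $\psi:\Omega\to\mathbb R$ and an anchor $\xi_0$, draw $n=\lceil C\beta^{-3}\rceil$ uniform points $\xi_l$. Among all $f\in\mathcal F$ with $f(\xi_0)=\psi(\xi_0)$, return one that minimizes the $\lceil2\beta n\rceil$-th smallest value of $|\psi(\xi_l)-f(\xi_l)|$.

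This problem is a minimum of linear programs in at most three variables, whose constraints come from $2n$ hyperplanes. Almost surely it is solved by enumerating their $O(n^3)$ vertices.

**Decoding one input.** We compute $\operatorname{Dec}(x)\in\mathbb R^{p+1}$ as follows.

- **(S)** For each $k\in[p]$, restrict $u_\phi$ to the $k$-th coordinate line through $x$ and fit with anchor $x_k$. Use the $p$ fitted slopes as coefficients. Choose the intercept so that $\mathbf x^\top\operatorname{Dec}(x)=u_\phi(x)$.
- **(G)** Draw $n'=\lceil C(p+1/\beta)\rceil$ standard Gaussian vectors $v_l$. For each, fit $\xi\mapsto u_\phi(x\cos\xi+v_l\sin\xi)$ with anchor $0$, and let $\hat y_l$ be the fitted value at $\pi/2$. Return a minimizer of $\sum_l|\hat y_l-\mathbf v_l^\top w|$, where $\mathbf v_l=(v_l,1)$.

**Algorithm 1: CG-CLR with a decoded codebook.**

1. *Warm-up.* Update the proxy by (1) with $\lambda=0$ for $T_0$ epochs.
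2. *Decoding.* Apply $\operatorname{Dec}$ to $n_0=\lceil C\alpha^{-1}\log(K/\delta)\rceil$ held-out covariates.
3. *Clustering.* Run $K$-center clustering on the decoded vectors, allowing $\lfloor\alpha n_0/4\rfloor$ outliers. Use the centers as the codebook, repeating one if fewer than $K$ are returned.
4. *Training.* Run (1) with the chosen $\lambda$ for $t=0,1,\dots$.

Step 3 uses the polynomial-time algorithm of Charikar et al. (2001). It covers all but the allowed number of points, with a radius at most three times the best radius achievable by $K$ centers chosen among the points. Steps 2 and 3 use no responses. They take $\operatorname{poly}(p,\omega,1/\alpha,\log(1/\delta))$ proxy evaluations and arithmetic operations, plus $n_0$ linear programs of polynomial size in case (G).

### 3.3 THEORETICAL ANALYSIS

**Definitions and notation.** Fix a comparator $h^\star(x)=\mathbf x^\top w^\star_{z^\star(x)}$, where $z^\star$ is any measurable rule whose $K$ regions each have probability at least $\alpha>0$. In particular $K\le1/\alpha$. The responses need not be generated by $h^\star$. Put

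$$\Delta=\min_{j\ne k}\|w_j^\star-w_k^\star\|,\qquad B^2=\Big\|\frac1N\sum_i\mathbf x_i\mathbf x_i^\top\Big\| .$$

**Key assumptions.** The three assumptions concern the trainability of the proxy, the covariate law, and the accuracy of the proxy.

**Assumption 1 (Trainable proxy).** *A subspace $U\subseteq\mathbb R^N$ contains all prediction vectors of the proxy, and there are constants $0<m\le L$ such that the following holds in every epoch. We have $u^+-u=\bar J(\phi^+-\phi)$ for a linear map $\bar J$. Both $J$ and $\bar J$ have range in $U$, and $\|J\|\le L$. The map $\Theta=\bar JJ^*$ satisfies*

$$\langle v,\Theta v\rangle\ge\max\{m^2\|v\|_N^2,\ L^{-2}\|\Theta v\|_N^2\}\qquad(v\in U).$$

This holds automatically when the proxy is linear in $\phi$, for example when the last layer of an arbitrary network is trained. Then $\bar J=J$, the space $U$ is the range of $J$, and $m,L$ are its extreme nonzero singular values. For a fully trained network it is a tangent-kernel condition in the spirit of Du et al. (2019), which we assume and do not verify. The original analysis assumes an injective $(p+1)\times d$ Jacobian at each input, which forces $d\le p+1$. Here $d$ is unrestricted.

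Let $P$ be the orthogonal projection onto $U$, and put

$$\bar y=Py,\qquad \mathrm{OPT}=\min_{z,W}\|\bar y-X_zW\|_N^2,\qquad \epsilon_\star=\|\bar y-h^\star\|_N .$$

The updates depend on $y$ only through $\bar y$. Note that $\mathrm{OPT}\le\epsilon_\star^2$. When $U=\mathbb R^N$, $\mathrm{OPT}$ is the global minimum of the CLR loss.

**Assumption 2 (Covariates).** *For some $\Lambda\ge1$, one of the following holds.*

- *(S) $D$ is supported on $[-1,1]^p$, and each coordinate has conditional density at most $\Lambda$ given the others. Put $\omega=p\Lambda$.*
- *(G) The density of $D$ is at most $\Lambda$ times the standard Gaussian density. Put $\omega=\Lambda$.*

The law $D$ is otherwise unknown. After rescaling, case (S) covers arbitrary bounded covariates perturbed by independent uniform noise.

**Assumption 3 (Proxy accuracy).** *For a fixed $\epsilon>0$, we have $\epsilon_\star\le\epsilon$, and the proxy at the end of the warm-up satisfies $\|u_\phi-h^\star\|_D\le\epsilon$.*

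Only mean-square prediction error is constrained. The coefficients $W_\phi(x)$ and the input gradients of the proxy may be far from every $w_j^\star$.

**Lyapunov function and descent guarantee.** Because of its stop-gradients, (1) is not gradient descent on the value of the original objective $V_\lambda=\|y-X_zW\|_N^2+(1+\lambda)\|r\|_N^2$. For $\lambda>0$ and a state $(u,W)$ with $u\in U$, we use instead

$$\mathcal E=\frac{1+\lambda}{\lambda}\|u-\bar y\|_N^2+(1+\lambda)\|r\|_N^2 .$$

Young's inequality gives

$$\mathrm{OPT}\le\|\bar y-X_zW\|_N^2\le\mathcal E. \tag{2}$$

In particular $V_\lambda\le2\mathcal E$ when $\bar y=y$. Define

$$g_u=u-\bar y+\lambda Pr,\qquad g_W=X_z^*r,\qquad \mathcal G^2=(1+\lambda)\Big(\frac{m^2}{\lambda}\|g_u\|_N^2+\|g_W\|^2\Big).$$

All results use a step size $0<\eta\le1/\max\{(2+4\lambda)L^2,\ 4(1+\lambda)B^2\}$.

**Proposition 3.1 (One-epoch descent).** *Under Assumption 1, for every $\lambda>0$, an epoch followed by reassignment satisfies $\mathcal E^+\le\mathcal E-2\eta\mathcal G^2$.*

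**Linear convergence.** Descent already yields a linear rate without strong convexity or separation.

**Theorem 3.2 (Every dataset).** *Under Assumption 1, for every $\lambda>0$, every dataset and every initial codebook, the iterates of (1) converge. Their distance to the limit is at most $Ab^t$ for some $A<\infty$ and $b<1$.*

Here $A$ and $b$ depend on the instance, and the limit may be poor. The remaining results address both points.

**Proposition 3.3 (Decoding).** *Under Assumption 2, let $u_\phi$ be any fixed measurable function with $\|u_\phi-h^\star\|_D\le\epsilon$. With probability at least $1-\delta$, Steps 2 and 3 return a codebook with*

$$\max_j\min_k\|w_k-w_j^\star\|\le C\alpha^{-1/2}(K\omega/\alpha)^8\,\epsilon .$$

For $\lambda\in(0,1)$ and a tolerance $\gamma\in(0,1]$, put

$$\kappa_\lambda=\Big(\frac{1+\lambda}{1-\lambda}\Big)^2,\qquad H=\frac{\omega}{\alpha\gamma(1-\lambda)},\qquad \mu=\frac{\alpha^3}{2^{17}\omega^2},\qquad \mu_*=\min\{m^2,\mu\}.$$

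**Theorem 3.4 (Gradient domination).** *Let Assumption 2 hold, with $\Delta>0$ and $N\ge CH^{16}(p+\log(1/\delta))$. With probability at least $1-\delta$ over the covariates, the following holds for all $y$ and $U$ simultaneously. Every state with $\sqrt{\mathcal E}+\epsilon_\star\le c\Delta H^{-11}$ satisfies*

$$\mathcal E\le(1+\gamma)^3\kappa_\lambda\,\mathrm{OPT}+\frac{64\,\mathcal G^2}{\gamma(1-\lambda)^2\mu_*},\qquad \operatorname{dist}(W,W^\star)\le\frac{\sqrt{\mathcal E}+\epsilon_\star}{\sqrt\mu}.$$

**Theorem 3.5 (Global linear convergence).** *Let Assumption 2 hold, with $\lambda\in(0,1)$, $\gamma\in(0,1]$ and $N\ge CH^{16}(p+\log(1/\delta))$. Run Algorithm 1 from a proxy with predictions $u_{\rm init}$, using*

$$T_0\ge\frac1{2\eta m^2}\log\frac{\|u_{\rm init}-\bar y\|_N^2}{\lambda\epsilon^2}.$$

*Outside an event of probability $\delta$, Assumptions 1 and 3 imply the following.*

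*(i) With no condition on $\Delta$, we have $\mathcal E_t\le CH^{34}\epsilon^2$ for all $t\ge0$.*

*(ii) If $\epsilon\le c\Delta H^{-28}$, then for all $t\ge0$,*

$$\boxed{\ \mathcal E_t\le(1+\gamma)^3\kappa_\lambda\,\mathrm{OPT}+q^t\mathcal E_0,\qquad q=1-\frac{\eta\gamma(1-\lambda)^2\mu_*}{32}\ }$$

*and $\operatorname{dist}(W_t,W^\star)\le(\sqrt{\mathcal E_t}+\epsilon_\star)/\sqrt\mu$. In particular, if $\epsilon_\star=0$, then $\mathcal E_t$ and $\mu\operatorname{dist}(W_t,W^\star)^2$ are both at most $q^t\mathcal E_0$.*

*(iii) If the condition in (ii) holds and also*

$$\min_{i,\,j\ne k}|\mathbf x_i^\top(w_j^\star-w_k^\star)|>\frac{7\epsilon_\star}{1-\lambda}\Big(\sqrt N+\frac{\max_i\|\mathbf x_i\|}{\sqrt\mu}\Big),$$

*then the limit of the iterates is an exact global minimizer of $\mathcal E$.*

By (2), part (ii) compares the iterates with the global minima of both $\mathcal E$ and the CLR loss of $\bar y$. The proxy's test error $\epsilon$ does not enter the floor. Taking $\lambda=\gamma\le1/2$ gives the factor $1+O(\gamma)$. In case (G), $H$ does not depend on $p$. A pointwise gap of the kind assumed in earlier work is needed only in part (iii), to remove the last constant factor on misspecified data.

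For linear proxies, Assumption 3 follows from a sample-size condition.

**Corollary 3.6 (Generalization bound).** *In the setting of Theorem 3.5, let the proxy be linear in $\phi\in\mathbb R^d$, with features fixed in advance and $\|u_\phi\|_D\le L\|\phi\|$. Suppose that $f_0(x)=\mathbb E[y\mid x]$ and some $u_{\phi^\circ}$ are both within $\epsilon_0$ of $h^\star$ in $L^2(D)$, and that $\operatorname{Var}(y\mid x)\le\sigma^2$. Put*

$$\epsilon=c\Delta H^{-28}>0,\qquad \epsilon_N^2=(5\epsilon_0^2+\sigma^2d/N)/\delta .$$

*Assume $\epsilon_N\le m\epsilon/(3L)$, and use $m\epsilon/(3L)$ in place of $\epsilon$ in $T_0$. Outside an event of probability $2\delta$, if all $d$ singular values of $J$ lie in $[m,L]$, then*

$$\|h_t-f_0\|_D^2\le C\Big(\frac{L^2}{m^2}+\frac\omega\mu\Big)\Big(\frac{\epsilon_N^2}{(1-\lambda)^2}+q^t\mathcal E_0\Big).$$

The left side is the test risk of the $t$-th iterate minus the Bayes risk.

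## 4 EVALUATION

We examine the limits of the theory on two instances that can be solved by hand. Both have $p=1$ and $K=2$, and satisfy Assumptions 1 and 2.

### 4.1 ROLE OF THE INITIALIZATION

**Proposition 4.1.** *There is an instance with $\bar y=y=h^\star$ and pointwise gap $2$ on which, almost surely for large $N$ and for every $\lambda>0$, the map (1) has a fixed point without ties at which $\mathcal E>0=\min\mathcal E$.*

*Proof.* Let $x$ be uniform on $\{1/2\le|x|\le1\}$. Put $y=h^\star(x)=\operatorname{sign}(x)$ for $|x|\le3/4$, and $y=h^\star(x)=-\operatorname{sign}(x)$ otherwise. The true regressors are the constants $\pm1$. Take the one-parameter proxy $W_\phi(x)=(0,\phi h^\star(x))$.

Let $z$ split the sample according to whether $|x|\le3/4$. The least-squares lines of the two groups converge to $\frac{30}{19}x$ and $-\frac{42}{37}x$. For large $N$, each sample's own line therefore predicts a value with the sign of $y_i$ and modulus below $2$, while the other line has the opposite sign. So its own line is strictly closer to $y_i$.

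Let $e>0$ be the mean squared residual of these fits. Set $\phi=1/(1+\lambda e)$ and multiply both lines by $\phi$. The assignment is then $z$, we have $X_z^*r=0$, and $J^*(u-y+\lambda r)=\phi-1+\lambda\phi e=0$. □

This instance also meets the Jacobian condition of the original analysis, and both clusters have nonsingular Gram matrices.

### 4.2 ROLE OF THE ALIGNMENT WEIGHT

**Proposition 4.2.** *Let $\kappa<\kappa_\lambda$ if $0<\lambda<1$, and let $\kappa$ be arbitrary if $\lambda\ge1$. There is a fixed pair $(D,h^\star)$ for which, almost surely for large $N$, some response vector admits a fixed point of (1) without ties such that*

$$\mathcal E>\kappa\min\mathcal E,\qquad \min\mathcal E=\mathrm{OPT},\qquad \sqrt{\mathcal E}+\epsilon_\star=O(N^{-1/2}).$$

*Proof.* Let $x$ be uniform on $[-1,1]$, let $h^\star=\mathbf 1\{x>0\}$, and take a linear proxy with $U=\mathbb R^N$. Put $y=h^\star$ except at one sample, where $y=b$ with $\max\{0,(1-\lambda)/2\}<b<1/2$. Then $\mathrm{OPT}\le b^2/N$.

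For fixed $z$ and $W$, the choice $u=(y+\lambda X_zW)/(1+\lambda)$ gives equality in the second inequality of (2). Hence $\min\mathcal E=\mathrm{OPT}$.

Assign the exceptional sample to the cluster of the constant $1$, and assign the others by $z^\star$. Let $W$ be the clusterwise least-squares fit, and choose $u$ as above. Then $g_u=0$, $g_W=0$ and $W=W^\star+O(1/N)$. At the exceptional sample, $u$ tends to $(b+\lambda)/(1+\lambda)>1/2$. So for large $N$ our assignment is the unique nearest-regressor assignment.

At this fixed point, $\mathcal E=((1-b)^2+o(1))/N$. As $b$ decreases to its lower limit, $(1-b)^2/b^2$ tends to $\kappa_\lambda$ if $\lambda<1$, and to infinity otherwise. □

Thus the factor $\kappa_\lambda$ and the range $\lambda<1$ in Theorem 3.4 are optimal. This concerns all low-loss states, and a particular run may do better. The original experiments use $\lambda=1$, exactly at the threshold. Such a weight can still be used after training with a smaller one: raising the weight to $\lambda$ multiplies $\mathcal E$ by at most $1+\lambda$, and Proposition 3.1 applies thereafter.

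## 5 CONCLUSION

An accurate proxy determines the codebook well enough to start CG-CLR in a region where every fixed point is nearly optimal. From there, the original updates converge linearly while the assignments change, and we have identified how far from optimal their fixed points can be. The guarantee is for full-batch updates and is conditional on the proxy being trainable and accurate. Its polynomial exponents are large and have not been optimized, so we make no claim about practical running times.

## 6 REPRODUCIBILITY STATEMENT

This paper contains no numerical experiments. Appendices A–D prove all statements of Section 3.

## REFERENCES

Anonymous. Covariate-guided clusterwise linear regression for generalization to unseen data. Manuscript under double-blind review, n.d.

S. Ar, R. J. Lipton, R. Rubinfeld, and M. Sudan. Reconstructing algebraic functions from mixed data. *FOCS*, 1992.

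A. Candocia, A. Varma, and M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184, 2026.

Y. Cao, H. Qi, and H. Wang. Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967, 2026.

M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. *SODA*, 2001.

L. Ding, Z. Chen, X. Wang, and W. Yin. Efficient algorithms for sum-of-minimum optimization. arXiv:2402.07070, 2024.

S. S. Du, X. Zhai, B. Póczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

A. Ghosh. Expectation maximization (EM) converges for general agnostic mixtures. arXiv:2604.05842, 2026.

A. Ghosh and A. Mazumdar. Agnostic learning of mixed linear regressions with EM and AM algorithms. *ICML*, 2024.

O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

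S. Karmalkar, A. R. Klivans, and P. K. Kothari. List-decodable linear regression. *NeurIPS*, 2019.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015.

G. Li and T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Foundations of Computational Mathematics*, 18, 2018.

S. Pal, A. Mazumdar, R. Sen, and A. Ghosh. On learning mixture of linear regressions in the non-realizable setting. *ICML*, 2022.

P. J. Rousseeuw. Least median of squares regression. *Journal of the American Statistical Association*, 79, 1984.

M. Sudan, L. Trevisan, and S. Vadhan. Pseudorandom generators without the XOR lemma. *Journal of Computer and System Sciences*, 62, 2001.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

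X. Yi, C. Caramanis, and S. Sanghavi. Alternating minimization for mixed linear regression. *ICML*, 2014.

## A CLUSTER ASSIGNMENTS AT LOW LOSS

This appendix shows that any fit close to $h^\star$ assigns almost all samples as $z^\star$ does.

We use the VC inequality in the following form (Vershynin, 2018, Theorem 8.3.23, combined with bounded differences). For a class of sets of VC dimension $v$ and $n$ i.i.d. points, with probability at least $1-\delta$, all empirical frequencies are within $C\sqrt{(v+\log(1/\delta))/n}$ of the corresponding probabilities.

### A.1 Regularity of the sample

For $I\subseteq[N]$, write $\Sigma_I=\frac1N\sum_{i\in I}\mathbf x_i\mathbf x_i^\top$. Put $\nu=c_1H^{-6}$ and $\zeta=\nu/(4K^2)$, where the absolute constant $c_1\le1/4$ is chosen in Appendix B.3. Then $\nu\le\alpha/4$ and $\zeta\le\alpha/16$.

**Lemma A.1.** *Under Assumption 2, if $N\ge CH^{16}(p+\log(1/\delta))$, then the following hold with probability at least $1-\delta$.*

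*(a) Each region of $z^\star$ contains at least $\alpha N/2$ samples.*

*(b) For every unit vector $v$ and every $s>0$, at most a fraction $8\omega s+\zeta$ of the samples satisfy $|\mathbf x_i^\top v|\le s$.*

*(c) If $|I|\ge\alpha N/4$, then $\Sigma_I\succeq\mu\,\mathrm{Id}$.*

*(d) We have $B^2\le C_1\omega$, and $\|\Sigma_I\|\le C_1\omega\sqrt\nu$ whenever $|I|\le2\nu N$. The absolute constant $C_1$ does not depend on $c_1$.*

*Proof.* Part (a) follows from the Chernoff bound and a union bound.

For (b), we first show that every unit vector $v=(v',v_0)$ satisfies

$$\Pr(|\mathbf x^\top v|\le s)\le8\omega s. \tag{3}$$

We may assume $s\le1/4$. In case (S), suppose some $|v'_k|\ge1/(4p)$. Given the other coordinates, the event confines $x_k$ to an interval of length at most $8ps$, which proves (3). If there is no such $k$, then $\|v'\|_1\le1/4$ and $|v_0|\ge3/4$, so the event is empty.

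In case (G), it suffices to show that the density of $\mathcal N(v_0,\|v'\|^2)$ is at most $1$ on $[-s,s]$. This is clear if $\|v'\|\ge1/2$. Otherwise the interval is at distance at least $1/2$ from $v_0$, where the density is at most $2/\sqrt{2\pi e}$ for any variance.

Slabs have VC dimension $O(p)$, and $\zeta\ge c_1H^{-8}/4$. The VC inequality and (3) now give (b).

For (c), apply (b) with $s=\alpha/(128\omega)$. At least $\alpha N/8$ indices of $I$ have $|\mathbf x_i^\top v|>s$. Hence $v^\top\Sigma_Iv\ge\alpha s^2/8=\mu$.

In case (S), part (d) follows from $\|\mathbf x\|^2\le2\omega$. In case (G), for each unit $v$ there is a unit $e\in\mathbb R^p$ with $(\mathbf x^\top v)^2\le1+\langle x,e\rangle^2$. Hence $\mathbb E\exp((\mathbf x^\top v)^2/4)\le2\Lambda$. Apply the exponential Markov inequality, with a union bound over sets of size $k$ and over a $1/2$-net of the sphere with at most $5^{p+1}$ points. With probability at least $1-\delta'$,

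$$\max_{|I|=k}N\|\Sigma_I\|\le16\Big(k\log\frac{2e\Lambda N}{k}+(p+1)\log5+\log\frac1{\delta'}\Big). \tag{4}$$

Take $\delta'=\delta/4$, with $k=N$ and with $k=\lceil2\nu N\rceil$. Since $\nu N\ge p+\log(1/\delta)$ and $\nu\log(e\Lambda/\nu)\le C\Lambda\sqrt\nu$, part (d) follows. □

### A.2 From prediction error to assignment error

Put $s=\nu/(32\omega K^2)$ and $\rho=s\Delta\sqrt\nu/3$. Since $\omega K^2\le H^2$, we have $\rho\ge c\Delta H^{-11}$.

**Lemma A.2.** *On the event of Lemma A.1, let $\Delta>0$, and let $z,W$ be arbitrary with $\|X_zW-h^\star\|_N\le\rho$. After relabeling, $z_i=z^\star(x_i)$ for all but $\nu N$ samples. Moreover,*

$$X_z^*X_z\succeq\mu\,\mathrm{Id},\qquad \sqrt\mu\,\|W-W^\star\|\le\|X_zW-h^\star\|_N .$$

*Proof.* Call a pair $(j,k)$ *near* if $\|w_k-w_j^\star\|<\Delta/2$, and *far* otherwise. Suppose $(z^\star(x_i),z_i)$ is a far pair $(j,k)$. Then either $|\mathbf x_i^\top(w_k-w_j^\star)|\le s\|w_k-w_j^\star\|$, or the prediction error at sample $i$ exceeds $s\Delta/2$. By Lemma A.1(b) and Markov's inequality, the fraction of such samples is at most

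$$K^2(8\omega s+\zeta)+\frac{4\rho^2}{s^2\Delta^2}=\frac\nu2+\frac{4\nu}9\le\nu .$$

By Lemma A.1(a), every $j$ is therefore near some $k$. No $k$ is near two different $j$, so the near pairs form a bijection. Relabel by this bijection.

Each set $\{i:z_i=z^\star(x_i)=j\}$ now has at least $\alpha N/4$ elements. Lemma A.1(c), applied to these sets, gives both inequalities. □

## B LYAPUNOV ANALYSIS

Write $a=u-\bar y\in U$. Let $\mathcal E_z(u,W)$ be the expression defining $\mathcal E$, evaluated at a prescribed assignment $z$. Then $\mathcal E=\min_z\mathcal E_z$.

### B.1 Proof of Proposition 3.1

Since $J^*=J^*P$, an epoch changes $u$ by $d_u=-2\eta\Theta g_u\in U$. It changes $X_zW$ by $d_W=2\eta(1+\lambda)X_zg_W$. Reassignment cannot increase the objective, so

$$\frac{\mathcal E^+-\mathcal E}{1+\lambda}\le\frac2\lambda\langle g_u,d_u\rangle+\Big(\frac1\lambda+2\Big)\|d_u\|_N^2-2\langle r,d_W\rangle+2\|d_W\|_N^2 .$$

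By Assumption 1 and the step-size bound, the first two terms sum to at most

$$-\frac{4\eta}\lambda\big(1-(1+2\lambda)\eta L^2\big)\langle g_u,\Theta g_u\rangle\le-\frac{2\eta m^2}\lambda\|g_u\|_N^2 .$$

Since $\|X_z\|\le B$, the last two terms sum to at most

$$-4\eta(1+\lambda)\big(1-2\eta(1+\lambda)B^2\big)\|g_W\|^2\le-2\eta\|g_W\|^2. \qquad\square$$

### B.2 Proof of Theorem 3.2

We use the standard argument for a minimum of finitely many convex quadratics (cf. Li & Pong, 2018).

Each $\mathcal E_z$ is a nonnegative convex quadratic on $U\times\mathbb R^{(p+1)\times K}$, with gradient $2(1+\lambda)(g_u/\lambda,-g_W)$. Let $e_z$ be its minimum. Its squared gradient norm is at least a positive multiple of $\mathcal E_z-e_z$, even if its Hessian is singular. There are finitely many assignments, so Proposition 3.1 gives a constant $b_0\in(0,1)$ with

$$\mathcal E_t-\mathcal E_{t+1}\ge b_0(\mathcal E_t-e_{z_t})\ge0 .$$

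Thus $\mathcal E_t$ decreases to a limit $\mathcal E_\infty$, and $e_{z_t}\to\mathcal E_\infty$. The values $e_z$ form a finite set, so $e_{z_t}=\mathcal E_\infty$ for all large $t$. From then on, $\mathcal E_t-\mathcal E_\infty$ contracts by the factor $1-b_0$.

Since $2\eta\mathcal G_t^2\le\mathcal E_t-\mathcal E_\infty$, both $g_u$ and $g_W$ decay geometrically. The increments of $\phi$, $u$ and $W$ are at most $2\eta L\|g_u\|_N$, $2\eta L^2\|g_u\|_N$ and $2\eta(1+\lambda)\|g_W\|$, respectively. Summing them proves the theorem. □

### B.3 Proof of Theorem 3.4

Work on the event of Lemma A.1, and suppose $\sqrt{\mathcal E}+\epsilon_\star\le\rho$. Let $(\hat z,\hat W)$ attain $\mathrm{OPT}$. By (2), both $X_zW$ and $X_{\hat z}\hat W$ are within $\sqrt{\mathcal E}+\epsilon_\star$ of $h^\star$. Apply Lemma A.2 to each, and relabel both. This proves the bound on $\operatorname{dist}(W,W^\star)$. It also shows that $I=\{i:z_i\ne\hat z_i\}$ has at most $2\nu N$ elements.

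Let $\hat r=u-X_{\hat z}W$ be the residual of the current codebook under the optimal assignment. The assignment rule gives $\|r\|_N\le\|\hat r\|_N$. Let $\Pi$ be the orthogonal projection onto the range of $X_{\hat z}$. We bound the two components of $\hat r$.

First, $(\mathrm{Id}-\Pi)\hat r=(\mathrm{Id}-\Pi)(\bar y+a)$ and $a=g_u-\lambda Pr$. Hence

$$\|a\|_N\le\|g_u\|_N+\lambda\|r\|_N,\qquad \|(\mathrm{Id}-\Pi)\hat r\|_N\le\sqrt{\mathrm{OPT}}+\|g_u\|_N+\lambda\|\hat r\|_N. \tag{5}$$

Second, samples outside $I$ contribute equally to $X_{\hat z}^*\hat r$ and to $g_W=X_z^*r$. When restricted to the rows in $I$, both $X_z$ and $X_{\hat z}$ have norm at most $\|\Sigma_I\|^{1/2}$. Therefore

$$\|\Pi\hat r\|_N\le\frac{\|X_{\hat z}^*\hat r\|}{\sqrt\mu}\le\frac{\|g_W\|}{\sqrt\mu}+2\Big(\frac{C_1\omega\sqrt\nu}{\mu}\Big)^{1/2}\|\hat r\|_N. \tag{6}$$

We have $\omega\sqrt\nu/\mu=2^{17}\sqrt{c_1}\,\gamma^3(1-\lambda)^3$. Choose $c_1$ small enough that the last coefficient in (6) is at most $\gamma(1-\lambda)/2$. Add (5) and (6), and use $1-\gamma/2\ge1/(1+\gamma)$. This gives

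$$\|r\|_N\le\|\hat r\|_N\le\frac{1+\gamma}{1-\lambda}\Big(\sqrt{\mathrm{OPT}}+\|g_u\|_N+\frac{\|g_W\|}{\sqrt\mu}\Big).$$

The first inequality of (5) and the triangle inequality in $\mathbb R^2$ give

$$\sqrt{\mathcal E/(1+\lambda)}\le\|g_u\|_N/\sqrt\lambda+\sqrt{1+\lambda}\,\|r\|_N .$$

Combining the last two displays, and using $1+2\sqrt2\le4$, we obtain

$$\begin{aligned}\sqrt{\mathcal E}&\le(1+\gamma)\sqrt{\kappa_\lambda\mathrm{OPT}}+\frac{4\sqrt{1+\lambda}}{1-\lambda}\Big(\frac{\|g_u\|_N}{\sqrt\lambda}+\frac{\|g_W\|}{\sqrt\mu}\Big)\\&\le(1+\gamma)\sqrt{\kappa_\lambda\mathrm{OPT}}+\frac{\sqrt{32}\,\mathcal G}{(1-\lambda)\sqrt{\mu_*}}.\end{aligned}$$

Squaring with $(A+A')^2\le(1+\gamma)A^2+(2/\gamma)A'^2$ completes the proof. □

## C DECODING THE CODEBOOK

We analyze one anchored fit, then one decoded input, and finally the clustering step.

### C.1 Anchored fits

Write $|S|$ for the normalized uniform measure of $S\subseteq\Omega$. Put $\theta=1$ in case (S) and $\theta=2$ in case (G). Every nonzero $f\in\mathcal F$ satisfies

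$$\big|\{\xi:|f(\xi)|\le s\|f\|_\infty\}\big|\le Cs^{1/\theta}\qquad(s>0). \tag{7}$$

To see this, write $f=A_0+A_1\chi$, where $\chi$ is the identity or a shifted cosine, and normalize so that $\|f\|_\infty=|A_0|+|A_1|=1$. We may assume $s<1/3$. If $|A_1|<1/3$, the set is empty. Otherwise $\chi$ is confined to an interval of length at most $6s$, and (7) follows.

**Lemma C.1.** *Fix a measurable $\psi$, a function $f^\star\in\mathcal F$, and $\tau>0$. Let the anchor $\xi_0$ be uniform, and put $R=C\tau\beta^{-4\theta}$. The probability that $|\psi(\xi_0)-f^\star(\xi_0)|\le\tau$ and some optimal anchored fit $\hat f$ has $\|\hat f-f^\star\|_\infty>R$ is at most $3\beta$.*

*Proof.* Let $S=\{|\psi-f^\star|\le\tau\}$. We may assume $|S|>3\beta$.

The sets $\{|\psi-f|\le s\}$, for $f\in\mathcal F$ and $s\ge0$, are preimages of slabs under one fixed map into $\mathbb R^3$. They therefore have bounded VC dimension. With probability at least $1-\beta$, all their empirical frequencies are within $\beta$ of their measures. Assume this event.

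Call $f$ *rich* if $\{|\psi-f|\le2\tau\}$ has measure at least $\beta$. If $\xi_0\in S$, the function $f^\star+\psi(\xi_0)-f^\star(\xi_0)$ is feasible and has at least $\lceil2\beta n\rceil$ residuals of size at most $2\tau$. The same is then true of every optimal $\hat f$, so $\hat f$ is rich.

Put $R_0=C\tau\beta^{-2\theta}$. If two rich functions are more than $R_0$ apart in the supremum norm, then by (7) their agreement sets overlap in measure at most $\beta^2/5$. If $M=\lceil2/\beta\rceil\le3/\beta$ rich functions were pairwise this far apart, the union of their agreement sets would have measure at least

$$M\beta-M^2\beta^2/10\ge1.1,$$

which is impossible. Hence there is a family $\mathcal N$ of at most $2/\beta$ functions such that every rich function is within $R_0$ of a member. This family does not depend on the anchor or on the sampled points.

Suppose $\xi_0\in S$ and $\|\hat f-f^\star\|_\infty>R$. Then some $f\in\mathcal N$ satisfies

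$$\|f-f^\star\|_\infty>R-R_0,\qquad|f(\xi_0)-f^\star(\xi_0)|\le R_0+\tau .$$

By (7), the set of such anchors has measure at most $\frac{2C}\beta\big(\frac{R_0+\tau}{R-R_0}\big)^{1/\theta}$. This is at most $\beta$ when $R$ is a large enough multiple of $R_0\beta^{-2\theta}$. □

### C.2 Decoding one input

**Lemma C.2.** *For every $w\in\mathbb R^{p+1}$ and $\tau>0$, with $x\sim D$,*

$$\Pr\Big(|u_\phi(x)-\mathbf x^\top w|\le\tau\ \text{ and }\ \|\operatorname{Dec}(x)-w\|>C\tau\beta^{-8}\Big)\le C\omega\beta .$$

*Proof.* Let $S_w=\{x:|u_\phi(x)-\mathbf x^\top w|\le\tau\}$. On each curve used by the decoder, let $f^\star\in\mathcal F$ be the restriction of $x\mapsto\mathbf x^\top w$.

*Case (S).* Given the other coordinates, the law of $x_k$ is at most $2\Lambda$ times the uniform law. Apply Lemma C.1 and take a union bound over $k$. Outside an event of probability $6p\Lambda\beta$, if $x\in S_w$ then every slope has error at most $R$. The intercept then has error at most $\tau+pR$. The total error is at most $\tau+2pR\le C\tau\beta^{-8}$, because $p\le1/\beta$.

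*Case (G).* An independent standard Gaussian pair $(x,v)$ can be generated as

$$x=x'\cos\xi_0+v'\sin\xi_0,\qquad v=-x'\sin\xi_0+v'\cos\xi_0,$$

where $(x',v')$ is another such pair and $\xi_0$ is uniform and independent of it. The fit on the curve of $(x,v)$ with anchor $0$ is a translate of the fit on the curve of $(x',v')$ with anchor $\xi_0$. Conditioning on $(x',v')$ and applying Lemma C.1 gives

$$\Pr\big(x\in S_w,\ |\hat y-\mathbf v^\top w|>R\big)\le3\beta\qquad\text{for Gaussian }x .$$

Fix a small absolute constant $c_2$. By Markov's inequality, the points $x\in S_w$ at which the conditional probability of $|\hat y-\mathbf v^\top w|>R$ exceeds $c_2$ have $D$-measure at most $3\Lambda\beta/c_2$.

Fix any other $x\in S_w$. With probability at least $1-\beta$, the following three statements hold, where averages are over $l\le n'$.

- The indices with $|\hat y_l-\mathbf v_l^\top w|>R$, which we call *bad*, form a fraction at most $2c_2$. This is Hoeffding's inequality.
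- For all $e$, $\operatorname{avg}|\mathbf v_l^\top e|\ge\|e\|/64$. This follows from (3) with $\omega=1$ and $s=1/32$, and the VC inequality.
- For all $e$, $\operatorname{avg}(\mathbf v_l^\top e)^2\le C_2\|e\|^2$, with $C_2$ independent of $c_2$. This follows from (4).

Put $e=\operatorname{Dec}(x)-w$. Replacing $w$ by $w+e$ changes the $l$-th absolute residual by at least $|\mathbf v_l^\top e|-2R$ for a good index, and by at least $-|\mathbf v_l^\top e|$ for a bad one. Optimality and the Cauchy–Schwarz inequality give

$$\frac{\|e\|}{64}\le2R+2\operatorname{avg}\big(\mathbf 1_{\rm bad}|\mathbf v_l^\top e|\big)\le2R+2\sqrt{2c_2C_2}\,\|e\| .$$

For small enough $c_2$, this yields $\|e\|\le256R$. □

### C.3 Proof of Proposition 3.3

Put $\tau=4\epsilon/\sqrt\alpha$, and let $R_1=C\tau\beta^{-8}$ be the radius in Lemma C.2. Call an input *well decoded* if $\|\operatorname{Dec}(x)-w^\star_{z^\star(x)}\|\le R_1$.

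Apply Markov's inequality to $|u_\phi-h^\star|^2$, and Lemma C.2 to each $w_j^\star$. An input fails to be well decoded with probability at most $\alpha/16+CK\omega\beta\le\alpha/8$. By the Chernoff bound, with probability at least $1-\delta$, at most $\alpha n_0/4$ inputs fail and each region contains more than $3\alpha n_0/4$ inputs.

Choose one well-decoded vector from each region. The balls of radius $2R_1$ around these vectors cover all well-decoded vectors. The clustering algorithm therefore returns a radius of at most $6R_1$.

Each region has more than $\alpha n_0/2$ well-decoded inputs, so at least one of them is covered. Hence every $w_j^\star$ is within $7R_1$ of a center. □

## D GLOBAL CONVERGENCE AND GENERALIZATION

### D.1 Proof of Theorem 3.5

Apply Lemma A.1 and Proposition 3.3, each with failure probability $\delta/2$. The proposition is applied conditionally on the training sample and the warm-up, which are independent of the held-out covariates.

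*(i)* During the warm-up, $a^+=a-2\eta\Theta a$. Since $\eta L^2\le1/2$,

$$\|a^+\|_N^2\le\|a\|_N^2-4\eta(1-\eta L^2)\langle a,\Theta a\rangle\le(1-2\eta m^2)\|a\|_N^2 .$$

So $\|a\|_N^2\le\lambda\epsilon^2$ after $T_0$ epochs.

To bound $r$ at time $0$, compare with the assignment that sends region $j$ to the decoded regressor nearest to $w_j^\star$. Using $B^2\le C_1\omega$ and $K\omega/\alpha\le H^2$, we get

$$\|r\|_N\le\|a\|_N+\epsilon_\star+CB\sqrt{K/\alpha}\,(K\omega/\alpha)^8\epsilon\le CH^{17}\epsilon .$$

Thus $\mathcal E_0\le CH^{34}\epsilon^2$, and Proposition 3.1 extends this bound to all $t$.

*(ii)* If $\epsilon\le c\Delta H^{-28}$, part (i) gives $\sqrt{\mathcal E_t}+\epsilon_\star\le\rho$ for all $t$. The conclusions of Theorem 3.4 therefore hold at every iterate. With $F=(1+\gamma)^3\kappa_\lambda\mathrm{OPT}$, Proposition 3.1 gives

$$\mathcal E_{t+1}-F\le\mathcal E_t-F-2\eta\mathcal G_t^2\le q(\mathcal E_t-F).$$

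Iterating proves the bound on $\mathcal E_t$. The bound on the codebook is part of Theorem 3.4. If $\epsilon_\star=0$, then $\mathrm{OPT}=0$.

*(iii)* By part (ii) and $\mathrm{OPT}\le\epsilon_\star^2$,

$$\sqrt{\mathcal E_\infty}+\epsilon_\star\le\min\{\rho,\ 7\epsilon_\star/(1-\lambda)\}.$$

Take any $z$, $u\in U$ and $W$ with $\mathcal E_z(u,W)\le\mathcal E_\infty$. Inequality (2) also holds for $\mathcal E_z$, so $\|X_zW-h^\star\|_N\le\sqrt{\mathcal E_\infty}+\epsilon_\star$ and Lemma A.2 applies. After relabeling, every sample satisfies

$$|\mathbf x_i^\top(w^\star_{z_i}-w^\star_{z^\star(x_i)})|\le\|\mathbf x_i\|\,\|W-W^\star\|+\sqrt N\,\|X_zW-h^\star\|_N .$$

The right side is smaller than the assumed pointwise gap. Hence $z$ equals $z^\star$ on the sample, up to labels.

By Appendix B.2, the iterates converge and $\mathcal E_\infty=e_z$ for some $z$. It follows that $\mathcal E_\infty=e_{z^\star}$. Any state with a smaller value would also have assignment $z^\star$ up to labels, contradicting the definition of $e_{z^\star}$. □

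### D.2 Proof of Corollary 3.6

Write $u^\circ=u_{\phi^\circ}$. On the sample, $\bar y-u^\circ=P(f_0-u^\circ)+P(y-f_0)$. The projection $P$ depends only on the covariates and has rank at most $d$. Hence

$$\mathbb E\big[\|\bar y-u^\circ\|_N^2+\|u^\circ-h^\star\|_N^2\big]\le5\epsilon_0^2+\sigma^2d/N .$$

With probability at least $1-\delta$, both norms are at most $\epsilon_N$. Then $\epsilon_\star\le2\epsilon_N$, and for every $\phi$,

$$\|u_\phi-h^\star\|_D\le\frac Lm\|u_\phi-u^\circ\|_N+\epsilon_0\le\frac Lm\big(\|a\|_N+2\epsilon_N\big). \tag{8}$$

The warm-up gives $\|a\|_N\le m\epsilon/(3L)$. So Assumption 3 holds, and Theorem 3.5(ii) applies.

Relabel $W_t$ to match $W^\star$. At any input $x$, with $j=z^\star(x)$, the assignment rule gives

$$|h_t(x)-h^\star(x)|\le2|u_{\phi_t}(x)-h^\star(x)|+|\mathbf x^\top(w_{t,j}-w_j^\star)| .$$

Assumption 2 implies $\mathbb E\,\mathbf x\mathbf x^\top\preceq C\omega\,\mathrm{Id}$. Combine this with (8), the bound $\|a\|_N\le\sqrt{\mathcal E_t}$, and the codebook bound of Theorem 3.5(ii). We obtain

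$$\|h_t-f_0\|_D\le C\Big(\frac Lm+\sqrt{\frac\omega\mu}\Big)\big(\sqrt{\mathcal E_t}+\epsilon_N\big).$$

Finally, $\mathrm{OPT}\le4\epsilon_N^2$ gives $\mathcal E_t\le128\,\epsilon_N^2/(1-\lambda)^2+q^t\mathcal E_0$. Squaring proves the corollary. □
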